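\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Collapse and Recovery of Wide Q-Networks\\ Beyond the Kernel Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-layer network with $N$ hidden units, trained by Q-learning at learning rate $\alpha/N$, is known to follow an ordinary differential equation (ODE) with a frozen kernel for $O(N)$ steps. We prove that this ODE can mispredict the outcome of training in both directions. Over order $N^3$ steps the parameters move by order one, and we derive their limit equation. It can carry a network that has learned the optimal control into instability at a deterministic time. For a family of two-state problems with $K$ actions, in which the ODE always converges, the sharp discount threshold for this collapse is $2/(1+\sqrt K)$. Conversely, with one-hot inputs, off-policy evaluation by the actual network converges in time average for every problem and every discount factor, even when the ODE diverges.
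\end{abstract}

\section{Introduction}

Q-learning with a neural network is a basic method of deep reinforcement learning \cite{Mnih}, but its behavior over long training runs is poorly understood. Networks that have found a good policy can lose it under further training \cite{DR3}, and they can lose the ability to fit new targets \cite{Lyle}. Value estimates can also grow to unrealistic sizes and then return, which is known as soft divergence \cite{vH}.

Sirignano and Spiliopoulos \cite{SS} proved that a wide single-layer Q-network follows an ODE in which the distribution of the parameters does not move. They showed that the ODE converges to the solution of the Bellman equation for small discount factors, and they asked for the restriction to be removed. Related analyses with a fixed kernel include \cite{Achiam,Cai}, and fixed features have long been known to cause divergence off-policy \cite{TVR}. Feature learning by temporal-difference (TD) methods is studied in other regimes in \cite{Zhang20,Settai,Li26}.

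We study the algorithm of \cite{SS} on time scales where its kernel changes. Our first result is a second limit theorem, in which sampling noise transports the parameters along a deterministic flow. For the discount factors treated in \cite{SS}, the flow exists forever and the network remains optimal, although the hidden layer's share of the kernel tends to zero.

Our second result is that the flow can reach an unstable kernel in finite time, and that the network then abandons the optimal control. This happens in online training, with deterministic rewards and with every state-action pair visited at a positive frequency. It happens even for problems whose ODE converges globally for every discount factor.

Our third result goes the other way. With one-hot inputs, training the hidden layer corrects for off-policy sampling. The time-averaged error of policy evaluation tends to zero for every discount factor, with no stability assumption on the kernel and no projection, target network or importance weights. Section \ref{S:special} combines the last two results to prove soft divergence in an example.

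The closest earlier work on the slow motion is \cite{Blanc,LWA,DR3}. Blanc et al.\ \cite{Blanc} and Li, Wang and Arora \cite{LWA} describe the noise-driven drift of stochastic gradient descent along a manifold of minima in fixed dimension; the latter use Katzenberger's theorem \cite{Katz}. See \cite{Zhang26} for the resulting exit from the kernel regime in linear networks. Katzenberger's theorem requires an attracting manifold, and so does not apply at the collapse. Kumar et al.\ \cite{DR3} characterize stationary points of the corresponding drift for TD learning, and show that sufficiently co-adapted fixed features are unstable. They propose this as the cause of unlearning in offline training with unseen actions. They do not prove that training carries a stable network to an unstable one.

The recovery theorem combines a conservation law for single neurons \cite{Zhao} with the weights of emphatic TD learning \cite{SMW}, which here appear only in the proof. Brandfonbrener and Bruna \cite{BB} used the parameter norm in a similar way to bound on-policy TD learning for homogeneous networks. The mechanism resembles the catapult of \cite{Lew}, but the learning rate here tends to zero.

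Section \ref{S:alg} describes the algorithm, Section \ref{S:main} states the results, and Section \ref{S:special} treats problems with one state. Sections \ref{S:limit}--\ref{S:gamma} contain the proofs, and Section \ref{S:concl} concludes.

\section{Q-learning Algorithm}\label{S:alg}

\subsection{The decision problem and the network}

Consider finite sets $\mathcal X$ and $\mathcal A$ of states and actions, with $K=|\mathcal A|$, and a discount factor $\gamma\in(0,1)$. We identify a pair $\zeta=(x,a)\in\mathcal Z=\mathcal X\times\mathcal A$ with its input vector in $\R^d$. In \cite{SS} this vector is the concatenation of $x$ and $a$; we allow any encoding.

Given the past, the law of the bounded reward $r_k$ and the next state $x_{k+1}$ depends only on $\zeta_k=(x_k,a_k)$. Actions are drawn from a fixed policy, for instance the uniform one, under which $\zeta_k$ is an irreducible Markov chain. Let $\pi$ be its stationary law and $D=\diag(\pi)$.

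For $z=(c,w)\in\R^{1+d}$ put $\varphi_\zeta(z)=c\,\sigma(w\cdot\zeta)$. The network and its updates are
\begin{equation}\label{alg}
Q_k(\zeta)=\frac1{\sqrt N}\sum_{i=1}^N\varphi_\zeta(z^i_k),\qquad
z^i_{k+1}=z^i_k+\frac{\eta}{\sqrt N}\,\delta_k\nabla\varphi_{\zeta_k}(z^i_k).
\end{equation}
The learning rate is $\eta=\alpha N^{-\beta}$ with $\alpha,\beta>0$. The choice in \cite{SS} is $\beta=1$. In \emph{Q-learning},
\[
\delta_k=r_k+\gamma\max_aQ_k(x_{k+1},a)-Q_k(\zeta_k).
\]
In \emph{policy evaluation}, the maximum is replaced by $Q_k(x_{k+1},a^*(x_{k+1}))$ for a given target policy $a^*$. In both cases $\mathcal T$ denotes the corresponding Bellman operator, $V$ its fixed point, and $e_k=Q_k-V$.

For Q-learning we assume that the optimal action $a^*(x)$ is unique in each state, and we set
\[
m_k=\max_{x,a}\big(Q_k(x,a)-Q_k(x,a^*(x))\big).
\]
Thus $m_k>0$ means that the network strictly prefers a suboptimal action. We have $m_k\le2|e_k|$, and $m_k=0$ when $|e_k|$ is below a fixed constant. For policy evaluation we set $m_k=0$.

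Let $\xi_k$ be the value that $\delta_k$ takes when $Q_k=V$. It has conditional mean zero by the Bellman equation, and
\begin{equation}\label{delta}
\delta_k=\xi_k+\gamma e_k(x_{k+1},a^*(x_{k+1}))-e_k(\zeta_k)+O(m_k).
\end{equation}
Let $P$ be the transition matrix from $\zeta_k$ to $(x_{k+1},a^*(x_{k+1}))$, and define
\[
B=D(I-\gamma P),\qquad \Sigma=\diag\big(\pi(\zeta)\,\mathbb E[\xi_k^2\mid\zeta_k=\zeta]\big).
\]

\subsection{The kernel limit}

The kernel of a parameter distribution $\mu$ is the matrix $A(\mu)$ with entries $\la\nabla\varphi_\zeta\cdot\nabla\varphi_{\zeta'},\mu\ra$. It is the sum of two positive semidefinite matrices, one for each layer:
\[
A^c_{\zeta\zeta'}=\la\sigma(w\cdot\zeta)\sigma(w\cdot\zeta'),\mu\ra,\qquad
A^w_{\zeta\zeta'}=\la c^2\sigma'(w\cdot\zeta)\sigma'(w\cdot\zeta'),\mu\ra\,\zeta\cdot\zeta'.
\]
If the initial parameters have law $\mu_0$, the limit ODE of \cite{SS}, in the time $t=\eta k$, is
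\begin{equation}\label{ode}
\dot h=A(\mu_0)D(\mathcal Th-h).
\end{equation}
Near $V$ it reads $\dot e=-A(\mu_0)Be$. Let $\mathcal S$ be the open set of positive definite matrices $A$ for which every eigenvalue of $AB$ has positive real part.

\section{Main results}\label{S:main}

\subsection{The long-time limit}\label{SS:long}

\begin{assumption}\label{A}
In Sections \ref{SS:long} and \ref{SS:collapse} we assume the following.
\begin{enumerate}
\item[(a)] $\sigma\in C^3_b(\R)$.
\item[(b)] The $z_0^i$ are i.i.d.\ and independent of the data. Their law $\mu_0$ is supported in a strip $\{|c|\le R\}$ and is invariant under $c\mapsto-c$.
\item[(c)] The functions $w\mapsto\sigma(w\cdot\zeta)$, $\zeta\in\mathcal Z$, are linearly independent, and the support of $\mu_0$ contains $\{0\}\times\R^d$.
\item[(d)] $A(\mu_0)\in\mathcal S$, and every solution of \eqref{ode} converges to $V$.
\end{enumerate}
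\end{assumption}

Part (d) says that the kernel limit predicts success. For $A\in\mathcal S$, let $Y(A)$ be the unique solution of the Lyapunov equation below, and define $\Gamma(A)$ from it:
\begin{equation}\label{lyap}
ABY+YB^\top A=A\Sigma A,\qquad \Gamma(A)=BY(A)A^{-1}.
\end{equation}
Then $\Gamma+\Gamma^\top=\Sigma$. For any matrix $\Gamma$ define the vector field
\[
X(z,\Gamma)=-\sum_{\zeta,\zeta'}\Gamma_{\zeta\zeta'}\,\nabla^2\varphi_\zeta(z)\nabla\varphi_{\zeta'}(z).
\]
The \emph{slow flow} is the solution of
\begin{equation}\label{slow}
\partial_s\Phi_s(z)=X\big(\Phi_s(z),\Gamma(A(\mu_s))\big),\qquad \Phi_0(z)=z,\qquad \mu_s=(\Phi_s)_\#\mu_0 .
\end{equation}
The field $X$ is bounded and Lipschitz on every strip. Hence \eqref{slow} is a locally Lipschitz ODE for $\Phi_s-\mathrm{id}$ in the supremum norm. It has a unique maximal solution with $A(\mu_s)\in\mathcal S$, defined on an interval $[0,s^*)$. Put
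\[
s_k=k\eta^2/N,\qquad k_0=\lceil\eta^{-1}\log N\rceil .
\]

\begin{theorem}\label{T:limit}
For every $S<s^*$, in probability as $N\to\infty$,
\[
\max_{k:\,s_k\le S}\ \max_{i\le N}|z^i_k-\Phi_{s_k}(z^i_0)|\to0,\qquad
\max_{k\ge k_0:\,s_k\le S}|Q_k-V|\to0 .
\]
\end{theorem}

For $\eta=\alpha/N$, one unit of slow time is $N^3/\alpha^2$ steps. On this scale the output is constant and the parameter distribution moves.

\begin{remark}
The symmetric part $\Sigma/2$ of $\Gamma$ gives gradient descent on $\frac14\sum_\zeta\Sigma_{\zeta\zeta}|\nabla\varphi_\zeta|^2$. This is the regularizer known for regression with label noise \cite{Blanc,LWA}. The antisymmetric part moves the neurons along the Lie brackets $[\nabla\varphi_\zeta,\nabla\varphi_{\zeta'}]$. It records the area swept out by the fluctuations of $Q_k$ around $V$, as in \cite{FGL}, and it can blow up at the boundary of $\mathcal S$.
\end{remark}

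The next lemma, proved in Section \ref{S:gamma}, gives a case in which there is no blow-up.

\begin{lemma}\label{L:gamma}
If $B+B^\top\succ0$, then $\mathcal S$ contains every positive definite matrix and $\sup_{A\succ0}\|\Gamma(A)\|<\infty$.
\end{lemma}

\begin{theorem}\label{T:safe}
If $B+B^\top\succ0$, then $s^*=\infty$. If also $\Sigma\succ0$, then $A^w(\mu_s)\to0$ as $s\to\infty$.
\end{theorem}

Under uniform exploration, Jensen's inequality and stationarity give $P^\top DP\preceq KD$. Therefore $B+B^\top\succ0$ throughout the range $\gamma<2/(1+K)$ in which \cite{SS} prove convergence of \eqref{ode}. In that range the network keeps the optimal control, while its output becomes insensitive to its hidden weights.

\subsection{Collapse}\label{SS:collapse}

\begin{definition}\label{D:exit}
The slow flow has a \emph{nondegenerate exit} if the following hold.
\begin{enumerate}
\item[(i)] $s^*<\infty$, $\mu_s\to\mu_*$ weakly as $s\uparrow s^*$, and $A_*=A(\mu_*)\succ0$.
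\item[(ii)] $A_*B$ has simple eigenvalues $\pm i\omega$ with $\omega>0$, and its other eigenvalues have positive real part.
\item[(iii)] $\dot\Lambda(\mu_*,Y_*)\ne0$, where $Y_*=\operatorname{Re}(v\bar v^\top)$ and $v$ is a unit eigenvector for $i\omega$.
\end{enumerate}
Here $\Lambda(A)$ is the real part of the eigenvalue of $AB$ near $i\omega$, and $\dot\Lambda(\mu,Y)$ is the derivative of $\Lambda(A(\mu))$ when $\mu$ is transported along $X(\cdot,BYA(\mu)^{-1})$.
\end{definition}

Since $AB$ is invertible, a positive definite kernel can lose stability only through non-real eigenvalues. Conditions (ii) and (iii) say that it does so simply and transversally.

\begin{theorem}\label{T:collapse}
Suppose that $\Sigma\succ0$ and that the slow flow has a nondegenerate exit. Let $0\le\varepsilon_N\to0$, and let $M_N\to\infty$ with $M_N=o(\sqrt N)$. Define
\[
k^*=\begin{cases}\min\{k\ge k_0:\ m_k>\varepsilon_N\}&\text{for Q-learning,}\\
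\min\{k\ge k_0:\ |Q_k-V|\ge M_N\}&\text{for policy evaluation.}\end{cases}
\]
Then $k^*\eta^2/N\to s^*$ in probability.
\end{theorem}

We now show that this occurs in the setting of \cite{SS}. Let $\mathcal X=\{-1,1\}$, and let the actions $a_1,\dots,a_K$ be the standard basis of $\R^K$, with $K\ge2$. Inputs are concatenated and exploration is uniform. Action $a_1$ changes the state with probability $p\in(0,\frac12)$, and the other actions change it with probability $\frac12$. The reward is
\[
r(x,a)=x+g\,1_{\{a=a_1\}},\qquad g\ge(1-\gamma)^{-1}.
\]
Take $\sigma=\tanh$. Under $\mu_0$, let $c$ be uniform on $[-\rho,\rho]$ and independent of $w\sim\mathcal N(0,\rho^2I)$.

\begin{theorem}\label{T:example}
For Q-learning in this problem:
\begin{enumerate}
\item[(i)] Assumption \ref{A} holds for all $\gamma,p,\rho$. In particular, the limit ODE converges to $V$ from every initial condition.
\item[(ii)] If $\gamma<2/(1+\sqrt K)$, then $s^*=\infty$ for all $p,\rho$.
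\item[(iii)] If $\gamma>2/(1+\sqrt K)$, then for every sufficiently small $p$ there is $\rho_0>0$ such that the slow flow has a nondegenerate exit for all $\rho<\rho_0$.
\end{enumerate}
\end{theorem}

The constants $p$ and $\rho$ do not depend on $N$. In case (iii), with $\eta=\alpha/N$, the network learns the optimal control within $O(N\log N)$ steps and loses it at step $(s^*+o(1))N^3/\alpha^2$. The time $s^*$ does not depend on $g$, so a larger advantage for the optimal action does not delay the collapse. Every $\gamma>0$ falls under (iii) when $K$ is large.

\subsection{Recovery}

We now drop Assumption \ref{A}. Suppose that the inputs $\zeta\in\mathcal Z$ are orthonormal, as with a one-hot encoding of state-action pairs, and write $w_\zeta=w\cdot\zeta$. Let $\sigma\in C^3_b(\R)$ satisfy $\sigma(0)=0$ and $\sigma'>0$. Define
\[
\Psi(y)=\int_0^y\frac{\sigma}{\sigma'},\qquad \mathcal I(z)=c^2-2\sum_\zeta\Psi(w_\zeta).
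\]
Then $\Psi\ge0$ and $\Psi(y)\to\infty$ as $|y|\to\infty$. Call the parameters \emph{$R$-admissible} if
\[
\max_i|c^i|\le R,\qquad \frac1N\sum_{i,\zeta}\Psi(w^i_\zeta)\le R,\qquad \#\{i:\mathcal I(z^i)\ge1/R\}\ge N/R .
\]
For $\tanh$ we have $\Psi=\frac12\sinh^2$. In that case any i.i.d.\ initialization with uniform $c$ and an independent centered Gaussian $w$ is, for some $R$, almost surely $R$-admissible for all large $N$.

\begin{theorem}\label{T:recover}
Consider policy evaluation with such a network, for any decision problem, any target policy and any $\gamma\in(0,1)$. For every $R$ there are $S_0>0$ and $C<\infty$ with the following property. With probability tending to one, uniformly over $R$-admissible initial parameters,
\[
\frac1n\sum_{k<n}|Q_k-V|^2\le\frac{CN}{\eta n}\qquad\text{for all }1\le n\le S_0N/\eta^2,
\]
and the parameters remain $C$-admissible up to step $S_0N/\eta^2$.
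\end{theorem}

The bound tends to zero once $n\gg N/\eta$, and it is $O(\eta)$ at the end of the range. It also gives the optimal control for every discount factor, provided the maximizing action is refreshed in phases.

\begin{corollary}
Train the same network in phases of $n$ steps, with $N/\eta\ll n\ll N/\eta^2$. After each phase, replace the target policy by a greedy policy for the average of $Q_k$ over that phase. Then, with probability tending to one, the target policy is optimal after $K^{|\mathcal X|}$ phases.
\end{corollary}

\begin{proof}
Theorem \ref{T:recover} applies to each phase in turn, so each average is within $o(1)$ of the value of the current target. There are finitely many policies, so for large $N$ each update is an exact step of policy iteration.
\end{proof}

\section{A special case: problems with one state}\label{S:special}

Let there be one state, with inputs $a_1,\dots,a_K$ as above. Take uniform exploration, $\sigma=\tanh$ and the target action $a_1$. Then $KB=I-\gamma\mathbf 1a_1^\top$.

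\medskip\noindent\emph{The ODE diverges and the network converges.}
Take $K=2$ and $\gamma=0.9$. Let $c$ be uniform on $[-\rho^2,\rho^2]$ and independent of $w\sim\mathcal N(0,\rho^2G)$, where $G\succ0$ is close to $(1,\frac12)^\top(1,\frac12)$. As $\rho\to0$ we have $A(\mu_0)/\rho^2\to G$, and $2\tr(GB)$ is close to $0.1-0.45+0.25<0$. For small $\rho$, the matrix $A(\mu_0)B$ therefore has negative trace and positive determinant. Every solution of \eqref{ode} other than $V$ diverges exponentially. Nevertheless, Theorem \ref{T:recover} applies.

\medskip\noindent\emph{The network learns, diverges and learns again.}
Use the initialization of Theorem \ref{T:example}. Let the reward have variance $\epsilon$ for $a_1$ and variance $1$ for the other actions. Since $\tanh$ is odd, $A(\mu_0)$ is a multiple of the identity, so \eqref{ode} is the ODE of the tabular algorithm.

\begin{corollary}\label{C:soft}
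Let $\gamma>2/(1+\sqrt K)$, and take first $\epsilon>0$ and then $\rho$ sufficiently small. There are $0<s^*<S'<\infty$ such that policy evaluation has the following properties, with probability tending to one.
\begin{enumerate}
\item[(i)] For each $S<s^*$, the error is $o(1)$ from step $k_0$ until slow time $S$.
\item[(ii)] For each $M_N=o(\sqrt N)$, the error reaches $M_N$ at a slow time $s^*+o(1)$.
\item[(iii)] The average squared error over the slow interval $[s^*,S']$ is $O(\eta)$.
\end{enumerate}
\end{corollary}

The proof is at the end of Section \ref{S:recover}.

\section{Proof of the Long-Time Limit}\label{S:limit}

We first average the dynamics on a clock that also advances when the error is large. We then identify all limit points on this clock, without assuming stability. Random time changes are a classical compactness device \cite{Kurtz}; here they let us work at the boundary of $\mathcal S$.

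\subsection{Evolution of the Pre-limit Process}\label{SS:pre}

This subsection uses only $\sigma\in C_b^3$. Let $\nu_k$ be the empirical measure of the $z^i_k$ and $A_k=A(\nu_k)$. Write $\Delta$ for the forward difference in $k$. Define
\[
f_k=\frac{e_k}{\sqrt N},\quad u_k=\frac{\delta_k1_{\zeta_k}}{\sqrt N},\quad
\Theta_k=\eta\sum_{j<k}f_jf_j^\top,\quad E_k=\frac{\eta}{\sqrt N}\sum_{j<k}m_j|f_j| ,
\]
where $1_\zeta$ is a coordinate vector of $\R^{\mathcal Z}$. Then $\Delta z^i_k=\eta\sum_\zeta u_k(\zeta)\nabla\varphi_\zeta(z^i_k)$. The clock is
\[
\ell_k=s_k+\tr\Theta_k .
\]
Let $k_L$ be the first $k$ at which one of
\begin{equation}\label{stop}
\ell_k,\qquad |f_k|,\qquad \max_i|c^i_k|,\qquad \|A_k^{-1}\|
\end{equation}
is at least $L$. We take $L$ large enough that $k_L>0$. Constants in this section may depend on $L$.

For $k<k_L$ we have $|u_k|\le C(|f_k|+N^{-1/2})\le C$, and a step moves each neuron by $O(\eta|u_k|)$. For large $N$, the quantities \eqref{stop} are thus at most $2L$ at time $k_L$. Since $\eta^2|f_j|N^{-1/2}\le\sqrt\eta\,\Delta\ell_j$, we have for $k\le k_L$
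\begin{equation}\label{apriori}
\sum_{j<k}\eta^2|u_j|^2\le C(s_k+\eta),\qquad \sum_{j<k}\eta^2|f_j|\big(|f_j|+N^{-1/2}\big)\le C\sqrt\eta .
\end{equation}

Let $\mathcal F_j$ be the history up to and including $\zeta_j$, and let $y_j=(\zeta_j,r_j,x_{j+1})$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-n})$ for every $n$. The next lemma is the usual Poisson equation argument \cite{BMP}.

\begin{lemma}\label{L:markov}
Let $\psi$ be bounded, and suppose that $\bar\psi(\zeta)=\mathbb E[\psi(y_j)\mid\zeta_j=\zeta]$ has mean zero under $\pi$. Let $H_j$ be adapted, with $\sum_jH_j^2\le v^2$ for a constant $v$. With probability at least $1-2e^{-\log^2N}$, for all $k$,
\[
\Big|\sum_{j<k}H_j\psi(y_j)\Big|\le Cv\log N+C\sum_{j<k-1}|\Delta H_j| .
\]
If $\bar\psi=0$, the last sum may be omitted.
\end{lemma}

\begin{proof}
Let $\hat\psi$ solve $\hat\psi(\zeta)-\mathbb E[\hat\psi(\zeta_{j+1})\mid\zeta_j=\zeta]=\bar\psi(\zeta)$, with $\hat\psi=0$ if $\bar\psi=0$. Then $\psi(y_j)+\hat\psi(\zeta_{j+1})-\hat\psi(\zeta_j)$ is a bounded martingale difference. Apply the maximal Azuma--Hoeffding inequality to its transform by $H$, and sum the remaining terms by parts.
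\end{proof}

\begin{lemma}\label{L:avg}
Let $F_j$ be real and adapted, with $|F_j|\le C$ and $|\Delta F_j|\le C\eta|u_j|$ for $j<k_L$. With overwhelming probability, for all $k\le k_L$,
\begin{align*}
\sum_{j<k}F_j\,\eta u_jf_j^\top&=-\sum_{j<k}F_jB\,\Delta\Theta_j+O(\sqrt\eta\log N+E_k),\\
\sum_{j<k}F_j\,\eta^2u_ju_j^\top&=\sum_{j<k}F_j\Sigma\,\Delta s_j+O(\sqrt\eta\log N).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{delta},
\[
u_j=N^{-1/2}\xi_j1_{\zeta_j}-B(y_j)f_j+O(N^{-1/2}m_j),
\]
where $B(y_j)$ is a bounded matrix with stationary mean $B$. Apply Lemma \ref{L:markov} entrywise, with $H_j=0$ for $j\ge k_L$. For the first term take $H_j=\eta N^{-1/2}F_jf_j$; here $\bar\psi=0$. For the second take $H_j=\eta F_jf_jf_j^\top$, whose variation is at most $C\sum_j(\eta^2|u_j||f_j|+\eta^3|u_j|^2)\le C\sqrt\eta$. In both cases $v^2\le C\eta$. The last term contributes $O(E_k)$.

In the second identity, \eqref{apriori} lets us replace $u_j$ by $N^{-1/2}\xi_j1_{\zeta_j}$ at a cost $O(\sqrt\eta)$. Now take $H_j=F_j\eta^2/N$, for which $v$ and the variation are $O(\eta)$.
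\end{proof}

We next remove the first-order motion of the neurons. Define
\[
\Xi_{\zeta\zeta'\zeta''}(\nu)=\la\nabla\varphi_{\zeta'}\cdot\nabla^2\varphi_\zeta\nabla\varphi_{\zeta''},\nu\ra .
\]
The integrand is odd in $c$ and is bounded by $C(|c|+|c|^3)$. Suppressing the index $k<k_L$, Taylor's formula gives
\begin{equation}\label{taylor}
\Delta f=\eta Au+\tfrac12\eta^2\,\Xi[u,u]+O(\eta^3|u|^3),\qquad \Delta A=\eta\,\Xi'[u]+O(\eta^2|u|^2).
\end{equation}
Here $\Xi[u,u]$ contracts the last two indices of $\Xi(\nu_k)$, and $\Xi'[u]_{\zeta\zeta'}=\sum_{\zeta''}(\Xi_{\zeta\zeta'\zeta''}+\Xi_{\zeta'\zeta\zeta''})u(\zeta'')$. Put $b=A^{-1}f$ and $\varrho=\eta^2|u|^2(|f|+\eta)$. From $\Delta b=A^{-1}\Delta f+\Delta(A^{-1})(f+\Delta f)$ we obtain
\begin{equation}\label{b}
\Delta b=\eta u+\lambda+O(\varrho),\qquad
\lambda=\tfrac12\eta^2A^{-1}\Xi[u,u]-\eta A^{-1}\Xi'[u](b+\eta u).
\end{equation}
Hence the corrected position $\tilde z=z-\sum_\zeta b(\zeta)\nabla\varphi_\zeta(z)$ of each neuron satisfies
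\begin{equation}\label{corr}
\Delta\tilde z=X\big(z,\eta(b+\eta u)u^\top\big)-\sum_\zeta\lambda(\zeta)\nabla\varphi_\zeta(z)+O(\varrho).
\end{equation}

The main terms in \eqref{corr}, and $\lambda$ itself, are linear in $\eta uf^\top$ and $\eta^2uu^\top$. Their coefficients satisfy the hypotheses of Lemma \ref{L:avg}. Put
\[
\mathrm{err}_k=\max_{j\le k}|f_j|+\sqrt\eta\log N+E_k .
\]
By \eqref{apriori} and a union bound over the neurons, with overwhelming probability, for all $i$ and all $k'\le k\le k_L$,
\begin{equation}\label{pre1}
\begin{split}
z^i_k-z^i_{k'}={}&\sum_{k'\le j<k}X\big(z^i_j,\ \Sigma\Delta s_j-A_j^{-1}\Delta\Theta_jB^\top\big)\\
&+O\Big(\sum_{k'\le j<k}|\Xi(\nu_j)|\Delta\ell_j+\mathrm{err}_k\Big).
\end{split}
\end{equation}
In the same way, summing $\Delta(ff^\top)=\eta(Auf^\top+fu^\top A)+\eta^2Auu^\top A+O(\varrho)$ gives
\begin{equation}\label{pre2}
\sum_{j<k}\big(A_jB\Delta\Theta_j+\Delta\Theta_jB^\top A_j-A_j\Sigma A_j\Delta s_j\big)=O(\mathrm{err}_k).
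\end{equation}

We also need the kernel approximation on short windows.

\begin{lemma}\label{L:window}
Fix $T$. With overwhelming probability, uniformly over $k<k_L$ with $|e_k|\le N^{1/4}$ and over $n\le T/\eta$, we have $A_{k+n}=A_k+O(N^{-1/4})$ and
\[
Q_{k+n}=Q_k+\eta A_k\sum_{k\le j<k+n}D(\mathcal TQ_j-Q_j)+o(1)(1+|e_k|).
\]
\end{lemma}

\begin{proof}
While all $|c^i_j|\le L+1$, we have $|\Delta e_j|+\sqrt N|\Delta z^i_j|\le C\eta(1+|e_j|)$. By induction, $|e_j|\le C(1+|e_k|)$ throughout the window, and the neurons move by $O(N^{-1/4})$. This gives the first claim.

By \eqref{taylor}, it remains to sum $\eta\{\delta_j1_{\zeta_j}-D(\mathcal TQ_j-Q_j)\}$. The expression in braces is a finite sum of centered functions of $y_j$, each multiplied by $1$, by an entry of $Q_j$, or by some $\max_aQ_j(x,a)$. After division by $1+|e_k|$, Lemma \ref{L:markov} applies with $v=O(\sqrt\eta)$ and variation $O(\eta)$. Finally, take a union bound over $k\le LN/\eta^2$.
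\end{proof}

\subsection{Relative Compactness and Identification of the Limit}\label{SS:ident}

Realize all widths on one probability space, using the same sequence $z_0^1,z_0^2,\dots$. Almost surely, $\nu_0\to\mu_0$ in the bounded Lipschitz metric. By the Borel--Cantelli lemma, for all integers $L$ and $T$ the estimates above hold for all large $N$, almost surely. We fix such an outcome.

The variables $Q_0$ are tight. To prove convergence in probability, it therefore suffices to argue along those $N$ for which $|Q_0|\le R_0$, with $R_0$ arbitrary. We do so here and in Section \ref{SS:exit}.

A \emph{relaxed solution} on $[0,\bar\ell\,]$ consists of measurable $Y_\ell\succeq0$ and $\theta_\ell\ge0$, and a flow $\hat\Phi_\ell$ started at the identity. With $\hat\mu_\ell=(\hat\Phi_\ell)_\#\mu_0$ and $A=A(\hat\mu_\ell)$, we require $A\succ0$ and, for almost every $\ell$,
\begin{gather}
\theta+\tr Y=1,\qquad ABY+YB^\top A=\theta A\Sigma A,\label{relax}\\
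\partial_\ell\hat\Phi=X(\hat\Phi,BYA^{-1}).\notag
\end{gather}
Its slow time is $s(\ell)=\int_0^\ell\theta$. As long as $A\in\mathcal S$, equation \eqref{relax} forces $Y=\theta Y(A)$. The relaxed solution is then the slow flow, reparametrized by
\[
\ell(s)=s+\int_0^s\tr Y(A(\mu_{s'}))\,ds'.
\]

\begin{lemma}\label{L:relax}
Let $k_N\le k_L$ satisfy $\mathrm{err}_{k_N}\to0$. Every subsequence has a further subsequence along which $\ell_{k_N}\to\bar\ell$ and, for some relaxed solution on $[0,\bar\ell\,]$,
\[
\max_{k\le k_N}\Big(|s_k-s(\ell_k)|+\max_i|z^i_k-\hat\Phi_{\ell_k}(z^i_0)|\Big)\to0 .
\]
Here the solution is extended as a constant beyond $\bar\ell$.
\end{lemma}

\begin{proof}
The clock has steps of size $O(\eta)$. As functions of the clock, $s_k$ and $\Theta_k$ are Lipschitz. By \eqref{pre1}, so is $A_k$, up to a uniform error $o(1)$. By the Arzel\`a--Ascoli theorem they converge uniformly, along a subsequence, to Lipschitz functions $s$, $\Theta$ and $A\succ0$. Put $\theta=s'$ and $Y=\Theta'$. The definition of the clock and \eqref{pre2} give \eqref{relax}. In particular,
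\[
\Gamma_\ell:=BYA^{-1}=\theta\Sigma-A^{-1}YB^\top .
\]

Let $\hat\Phi$ be the flow of $X(\cdot,\Gamma_\ell)$. The $c$-component of $\nabla^2\varphi_\zeta\nabla\varphi_{\zeta'}$ is $c\,\sigma'(w\cdot\zeta)\sigma'(w\cdot\zeta')\,\zeta\cdot\zeta'$, which is symmetric in $\zeta,\zeta'$. Thus
\begin{equation}\label{cdot}
\dot c=-\frac{\theta c}2\sum_\zeta\Sigma_{\zeta\zeta}|\zeta|^2\sigma'(w\cdot\zeta)^2 .
\end{equation}
The flow therefore preserves the strip and is uniformly Lipschitz on it. It also commutes with $c\mapsto-c$, so $\Xi(\hat\mu_\ell)=0$. With $d_k=\max_i|z^i_k-\hat\Phi_{\ell_k}(z^i_0)|$, it follows that $|\Xi(\nu_k)|\le Cd_k+o(1)$.

The partial sums of $\Sigma\Delta s_j-A_j^{-1}\Delta\Theta_jB^\top$ converge uniformly to $\int\Gamma_\ell\,d\ell$. Summation by parts shows that $\hat\Phi_{\ell_k}(z)$ satisfies the first line of \eqref{pre1} up to $o(1)$, uniformly in $z$. Hence $d_k\le C\sum_{j<k}d_j\Delta\ell_j+o(1)$. Gronwall's inequality gives $\max_kd_k\to0$. This also identifies the limit $A$ with $A(\hat\mu_\ell)$.
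\end{proof}

\subsection{Proof of Convergence}\label{SS:conv}

We prove Theorem \ref{T:limit}. Choose a compact set $\mathcal K\subset\mathcal S$ whose interior contains $\{A(\mu_s):s\le S\}$. Choose $L$ larger than $R$, $\ell(S)$ and $\max_{\mathcal K}\|A^{-1}\|$. There are $C_1,T_1$ such that $\|e^{-tAB}\|\le C_1$ for $t\ge0$ and $\|e^{-T_1AB}\|\le\frac12$, for all $A\in\mathcal K$.

Take $\varepsilon$ so small that $|e_k|\le2C_1\varepsilon$ implies $m_k=0$. By Assumption \ref{A}(d), $V$ is globally asymptotically stable for \eqref{ode}, so it attracts compact sets uniformly. Thus there is $T_0$ such that $|h_{T_0}-V|\le\varepsilon/2$ whenever $|h_0|\le R_0$.

Let $k_N$ be the minimum of $\lfloor SN/\eta^2\rfloor$, $k_L$ and the exit time of $A_k$ from $\mathcal K$. By Lemma \ref{L:window} and Gronwall's inequality, $e_k$ is bounded up to step $\lfloor T_0/\eta\rfloor$ and has norm at most $\varepsilon$ there. Applying the lemma to successive windows of length $\lfloor T_1/\eta\rfloor$ gives
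\[
|e_k|\le2C_1\varepsilon\qquad\text{for }T_0/\eta\le k\le k_N .
\]
Consequently $E_{k_N}=O(1/N)$ and $\mathrm{err}_{k_N}\to0$.

Every limit point in Lemma \ref{L:relax} has its kernel in $\mathcal K$, so it is a piece of the slow flow on $[0,S]$. By the choice of $\mathcal K$ and $L$, this forces $k_N=\lfloor SN/\eta^2\rfloor$ for large $N$. Since $\varepsilon$ is arbitrary and eventually $k_0\ge T_0/\eta$, the theorem follows. \qed

\subsection{Analysis of the Limit Equation}\label{SS:analysis}

We prove Theorem \ref{T:safe}. Suppose $s^*<\infty$. By Lemma \ref{L:gamma}, $\Gamma$ is bounded, so the flow extends to time $s^*$. It restricts to a homeomorphism of $\{c=0\}$. Hence the support of $\mu_{s^*}$ contains $\{0\}\times\R^d$, and $A^c(\mu_{s^*})\succ0$ by Assumption \ref{A}(c). Then $A(\mu_{s^*})\in\mathcal S$, which contradicts maximality.

Next, \eqref{cdot} in the time $s$ gives
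\[
\frac d{ds}\la c^2,\mu_s\ra=-\tr\big(\Sigma A^w(\mu_s)\big).
\]
So the nonnegative function $\tr(\Sigma A^w(\mu_s))$ is integrable. It is Lipschitz because $\Gamma$ is bounded, and it therefore tends to zero. If $\Sigma\succ0$, then $A^w(\mu_s)\to0$. \qed

\section{Proof of Collapse}

\subsection{Proof of Theorem \ref{T:collapse}}\label{SS:exit}

\begin{lemma}\label{L:end}
We have $\ell^*:=\lim_{s\uparrow s^*}\ell(s)<\infty$, and every relaxed solution has $\bar\ell\le\ell^*$.
\end{lemma}

\begin{proof}
For $A$ near $A_*$, let $l^*$ be a left eigenvector of $AB$ for the eigenvalue near $i\omega$, chosen continuously. Any solution of \eqref{relax} satisfies
\begin{equation}\label{left}
2\Lambda(A)\,l^*Yl=\theta\,l^*A\Sigma Al .
\end{equation}
At $A=A_*$ this forces $\theta=0$. The kernel of $Y\mapsto A_*BY+YB^\top A_*$ is spanned by $v\bar v^\top$ and $\bar vv^\top$. Hence $(Y_*,0)$ is the only solution of \eqref{relax} at $A_*$. By compactness, all solutions at nearby $A$ are close to $(Y_*,0)$.

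Put $\kappa=\dot\Lambda(\mu_*,Y_*)$, and note that $l^*Y_*l>0$. By \eqref{left} and continuity, a relaxed solution satisfies
\[
\Lambda\ge0,\qquad \Big|\frac{d\Lambda}{d\ell}-\kappa\Big|\le\frac{|\kappa|}2
\]
at almost every time when $\hat\mu_\ell$ is near $\mu_*$. Along the slow flow, $\Lambda$ tends to zero through positive values. Therefore $\ell^*<\infty$ and $\kappa<0$. A relaxed solution continuing past $\ell^*$ would pass through $\mu_*$ and have $\Lambda<0$ immediately afterwards, which is impossible.
\end{proof}

For Q-learning put $M_N=N^{1/4}$. In both cases let $k_1$ be the first $k\ge k_0$ with $m_k>\varepsilon_N$ or $|e_k|\ge M_N$. Choose $L$ larger than $R$, $\ell^*$ and $\sup_{s<s^*}\|A(\mu_s)^{-1}\|$. Let $k_N=\min(k_1,k_L)$.

By Section \ref{SS:conv}, $e_k$ is bounded for $k\le k_0$ and $E_{k_0}\to0$. For $k_0\le j<k_N$ we have $m_j\le C\varepsilon_N|e_j|$, because $m_j$ vanishes when $|e_j|$ is small. Hence $E_{k_N}\le o(1)+C\varepsilon_N\ell_{k_N}$, and $\mathrm{err}_{k_N}\to0$.

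By Lemmas \ref{L:relax} and \ref{L:end}, every limit point is a piece of the slow flow on $[0,s^*]$. Thus $k_1<k_L$ for large $N$, and $\limsup s_{k_1}\le s^*$. Section \ref{SS:conv} gives $\liminf s_{k_1}\ge s^*$. We conclude that $s_{k_1}\to s^*$ and $A_{k_1}\to A_*$. This proves the theorem for policy evaluation.

For Q-learning it remains to exclude $|e_{k_1}|\ge N^{1/4}$. Suppose that this holds along a subsequence. We have $D(\mathcal TQ_j-Q_j)=-Be_j+O(m_j)$. By Lemma \ref{L:window}, the functions $N^{-1/4}e_{k_1+\lfloor t/\eta\rfloor}$, $t\le0$, therefore have a locally uniform limit point $\bar e$ with
\[
\dot{\bar e}=-A_*B\bar e,\qquad |\bar e(t)|\le1=|\bar e(0)|,\qquad \bar e(t)(x,a)\le\bar e(t)(x,a^*(x)).
\]
A solution that is bounded for $t\le0$ has the form $\operatorname{Re}(e^{-i\omega t}v)$, after multiplying $v$ by a nonzero scalar. It changes sign every half period, so the last inequality is an equality. Thus $v(x,a)$ does not depend on $a$.

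On such vectors $P$ acts as the transition matrix of $\zeta_k$, which is a contraction of $L^2(\pi)$. Hence $\operatorname{Re}(\bar v^\top Bv)\ge(1-\gamma)\bar v^\top Dv>0$. But $\bar v^\top Bv=i\omega\,\bar v^\top A_*^{-1}v$ is imaginary. This contradiction shows that $k^*=k_1$ for large $N$. \qed

\subsection{Proof of Theorem \ref{T:example}}\label{SS:example}

\subsubsection{The limit ODE and the stable range}

Put $\gamma'=\gamma(1-2p)$ and $\epsilon=4p(1-p)$. Substitution in the Bellman equation shows that
\[
V(x,a_1)=\frac g{1-\gamma}+\frac x{1-\gamma'},\qquad V(x,a_j)=\frac{\gamma g}{1-\gamma}+x\quad(j\ge2),
\]
and that $a_1$ is the unique optimal action. Split $\R^{\mathcal Z}$ into even and odd parts by writing $h(x,\cdot)=h^++xh^-$ with $h^\pm\in\R^K$. Up to positive scalar factors, which only rescale time, the blocks of $B$ and $\Sigma$ are
\[
B^+=I-\gamma\mathbf 1a_1^\top,\qquad B^-=I-\gamma'a_1a_1^\top,\qquad \Sigma^\pm=\diag(\epsilon,1,\dots,1).
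\]

Parts (a) and (b) of Assumption \ref{A} are clear. For (c), write $w=(w_0,\dots,w_K)$ and differentiate a linear relation among the $\sigma(w_j\pm w_0)$ with respect to $w_j$. Since $\sigma'$ is not constant, both coefficients with index $j$ vanish.

We check (d). By symmetry, $A(\mu_0)$ is block diagonal, and its blocks $A^\pm\succ0$ are combinations of $I$ and $\mathbf 1\mathbf 1^\top$. Up to a time scale, \eqref{ode} reads
\[
\dot h^+=A^+(ga_1+\gamma M^+\mathbf 1-h^+),\qquad \dot h^-=A^-(\mathbf 1+\gamma'M^-a_1-h^-),
\]
where $M^\pm=\frac12\{\max(h^++h^-)\pm\max(h^+-h^-)\}$. Let $e=h-V$. The projection of $e^+$ onto $\mathbf 1^\perp$ decays exponentially. The quantity $M^-$ depends on $h^+$ only through its projection onto $\mathbf 1^\perp$, and it is $1$-Lipschitz in $h^-$. Therefore
\[
\tfrac12\tfrac d{dt}\,e^-\!\cdot(A^-)^{-1}e^-\le-(1-\gamma')|e^-|^2+o(1)|e^-|,
\]
and $e^-\to0$. The mean $y$ of the entries of $e^+$ then solves $\dot y=-Cy+o(1)$ with $C>0$, so $e\to0$. The equation is linear near $V$, so the same argument for its linearization gives $A(\mu_0)\in\mathcal S$. This proves (i).

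The symmetric part of $\mathbf 1a_1^\top$ has largest eigenvalue $(1+\sqrt K)/2$. Hence (ii) follows from Theorem \ref{T:safe}.

\subsubsection{Reduction to a plane}

The reflection $x\mapsto-x$ and the permutations of $a_2,\dots,a_K$ preserve $B$, $\Sigma$ and $\mu_0$. By uniqueness they preserve $\mu_s$. The invariant vectors of $\R^{\mathcal Z}$ form a plane $\mathcal P$, spanned by the even vectors $a_1$ and $(a_2+\dots+a_K)/\sqrt{K-1}$. The matrices $A(\mu_s)$, $B$ and $\Sigma$ preserve both $\mathcal P$ and $\mathcal P^\perp$.

On $\mathcal P^\perp$, the matrix $B$ is symmetric and positive definite. By Lemma \ref{L:gamma}, this block is always stable and its part of $\Gamma$ is bounded. On $\mathcal P$, with $q=\gamma\sqrt{K-1}$,
\[
B=\begin{pmatrix}1-\gamma&0\\-q&1\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}\epsilon/2&\Omega\\-\Omega&1/2\end{pmatrix}.
\]
The symmetry of $Y=B^{-1}\Gamma A$ determines $\Omega$:
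\begin{equation}\label{Omega}
2\tau\Omega=\epsilon qA_{11}+(1-\gamma-\epsilon)A_{12},\qquad
\tau:=(1-\gamma)A_{11}-qA_{12}+A_{22}.
\end{equation}
Here $\tau$ is the trace of $AB$ on $\mathcal P$. A positive definite invariant kernel thus lies in $\mathcal S$ exactly when $\tau>0$. The hypothesis of (iii) is equivalent to $q^2>4(1-\gamma)$.

We will also use the time $t$ given by $ds=\tau\,dt$. In this time the flow is generated by $X(\cdot,\tau\Gamma)$, which by \eqref{Omega} extends smoothly across $\tau=0$.

\subsubsection{The linear activation}

Multiplying $A$ by a positive scalar does not change $\Gamma(A)$. After rescaling $z$ by $\rho$, we may therefore use the initial law with $\rho=1$ and the activation $\sigma_\rho(y)=\tanh(\rho y)/\rho$. We first study the limiting case $\sigma_0(y)=y$.

Let $G$ be the second moment matrix of $(w_1,(w_2+\dots+w_K)/\sqrt{K-1})$, and let $\chi=\la c^2,\mu_s\ra$. On $\mathcal P$ the kernel is a constant multiple of $G+\chi I$. After normalizing this constant and the time scale,
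\begin{equation}\label{G}
\dot G=-\Gamma G-G\Gamma^\top,\qquad \dot\chi=-K'\chi,\qquad G(0)=I,\quad\chi(0)=\tfrac13,
\end{equation}
with $K'=2(K-1+\epsilon)$. We use only that $K'\ge1+\epsilon$.

\begin{lemma}\label{L:hit}
Let $q^2>4(1-\gamma)$. For small $\epsilon>0$, the solution of \eqref{G} reaches $\tau=0$ at a finite time $t_*$, and $d\tau/dt<0$ there.
\end{lemma}

\begin{proof}
Put $y=G_{12}/G_{11}$ and $v=\det G/G_{11}^2+\chi/G_{11}$. For $0\le y,v\le1$, direct computation from \eqref{Omega} and \eqref{G} gives
\begin{align}
\tau/G_{11}&=y^2-qy+1-\gamma+O(v),\label{e1}\\
2(\tau/G_{11})\,\dot y&=(\epsilon+y^2)(q-\gamma y)+O(v),\label{e2}\\
\dot\tau/G_{11}&=-\Omega\,\{q(1-y^2)-2\gamma y+O(v)\}+O(1).\label{e3}
\end{align}

The smaller root $y_-$ of $y^2-qy+1-\gamma$ lies in $(0,1)$, because the product of the two positive roots is $1-\gamma$. At this root,
\[
q(1-y_-^2)-2\gamma y_-=(1+y_-^2)(q-2y_-)>0 .
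\]
Choose $y_1<1$ slightly larger than $y_-$, and then $v_1>0$ small. These can be chosen independently of $\epsilon$ so that the region $\mathcal R=\{0\le y\le y_1,\ v\le v_1\}$ has three properties:
\begin{itemize}
\item $G_{22}/G_{11}$ is bounded by a constant less than one;
\item the braces in \eqref{e3} are bounded below by a positive constant;
\item $\tau<0$ when $y=y_1$.
\end{itemize}

We show that the solution enters $\mathcal R$. For $\epsilon=0$ we have $\Omega=0$ and $G=\diag(1,e^{-s})$, so $v(s_0)<v_1/4$ for some $s_0$. By continuous dependence, for small $\epsilon>0$ we still have $v(s_0)<v_1/4$ and $y(s_0)<y_1$, and $G_{11}-G_{22}$ is increasing on $[0,s_0]$. Moreover,
\[
\dot G_{12}=-\tfrac{1+\epsilon}2G_{12}+\Omega(G_{11}-G_{22}),
\]
and $\Omega>0$ when $G_{12}\ge0$ and $\epsilon<1-\gamma$. Hence $y\ge0$ as long as $G_{11}\ge G_{22}$, and the solution is in $\mathcal R$ at time $s_0$.

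It remains in $\mathcal R$ while $\tau>0$. Indeed,
\[
\tfrac d{ds}\log\det G=-(1+\epsilon),\qquad \tfrac d{ds}\tr G=-\epsilon G_{11}-G_{22}.
\]
So in $\mathcal R$ the quantity $\bar v=\det G/(\tr G)^2+\chi/\tr G$ decreases at an exponential rate. Since $\bar v\le v\le4\bar v$, the boundary $v=v_1$ is never reached. The boundary $y=y_1$ is excluded by $\tau>0$.

Suppose that the solution existed for all $s$ with $\tau>0$. Then $v\to0$. Since $q\ge\gamma$ and $y_1<1$, equations \eqref{e1} and \eqref{e2} would eventually bound $\dot y$ below by a positive constant. This contradicts $y\le y_1$.

The lifetime in $s$ is therefore finite. As $(G,\chi)$ is bounded, $\liminf\tau=0$ at the end of it. Also $G_{11}\ge\frac12\tr G\ge e^{-s}$. Thus \eqref{Omega} and \eqref{e3} give $d\tau/dt=\tau\dot\tau\le C\tau-1/C$ in $\mathcal R$, which proves the lemma.
\end{proof}

\subsubsection{The activation $\tanh$}

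Consider the flow with activation $\sigma_\rho$ in the time $t$, on an interval slightly longer than $[0,t_*]$. While the $\mathcal P$-block of $A$ stays in a bounded set, $\tau\Gamma$ is bounded uniformly in $\rho$. Then $|c|\le C$ and $|w|\le C(1+|w(0)|)$ along trajectories. The kernel stays positive definite by the support argument of Section \ref{SS:analysis}. We also have
\[
|\sigma_\rho(y)-y|+|\sigma_\rho'(y)-1|+|\sigma_\rho''(y)|\le C\rho(1+y^2).
\]

Since $w(0)$ is Gaussian, the $\mathcal P$-block of $A$ and its time derivative agree with those of $G+\chi I$ up to $O(\rho)$. Likewise, $(G,\chi)$ solves the time-changed form of \eqref{G}, a polynomial system, up to $O(\rho)$. By Gronwall's inequality the solution exists on the whole interval for small $\rho$, and $\tau$ converges in $C^1$ to the function in Lemma \ref{L:hit}. So for small $\rho$ it has a first zero, with negative derivative, at a finite slow time $s^*$.

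At this zero, the $\mathcal P$-block of $AB$ has zero trace and positive determinant. This gives conditions (i) and (ii) of Definition \ref{D:exit}, and $\Lambda$ is a positive multiple of $\tau$. Both $\tau\Gamma$ and $BY_*A_*^{-1}$ are then nonzero antisymmetric matrices supported on the plane $\mathcal P$, so they are proportional. Condition (iii) follows from $d\tau/dt\ne0$. \qed

\section{Proof of Recovery}\label{S:recover}

We prove Theorem \ref{T:recover}. The estimates of Section \ref{SS:pre} apply, with $E_k=0$. We work on the event where the applications of Lemma \ref{L:avg} below are valid, and at times $k\le\min(k_L,S_0N/\eta^2)$.

In this section $C$ denotes constants that do not depend on $L$ or $S_0$. We write $\vartheta$ for any quantity bounded by $C_LS_0+o(1)$, where $C_L$ may depend on $L$. For each $L$, we choose $S_0$ so small that all such quantities are eventually less than $\min(1,1/(2R))$. It suffices to bound the four quantities \eqref{stop} by $C$, and then to take $L>C$.

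\subsection{A Conservation Law}

Since the inputs are orthonormal, each neuron moves by
\[
\Delta w_\zeta=\eta u(\zeta)\,c\,\sigma'(w_\zeta),\qquad \Delta c=\eta\sum_\zeta u(\zeta)\sigma(w_\zeta).
\]
Along such a step, $\sigma'(w_\zeta)$ changes by a factor $1+O(\eta)$. We have $\sigma'\Psi'=\sigma$, and $\sigma'^2\Psi''=\sigma'^2-\sigma\sigma''$ is bounded. Hence
\begin{equation}\label{Psi}
\Delta\Psi(w_\zeta)=\eta u(\zeta)\varphi_\zeta(z)+O(\eta^2|u|^2).
\end{equation}
Also $\Delta c^2=2\eta\sum_\zeta u(\zeta)\varphi_\zeta(z)+O(\eta^2|u|^2)$. By \eqref{apriori},
\begin{equation}\label{cons}
\mathcal I(z^i_k)=\mathcal I(z^i_0)+\vartheta\qquad\text{for all }i .
\end{equation}

\subsection{A Lyapunov Function}

Identity \eqref{Psi} holds separately for each $\zeta$. We may therefore weight the inputs as we wish, whatever their sampling frequencies. Let $\hat\pi^\top=\mathbf 1^\top(I-\gamma P)^{-1}$ and $H=\diag(\hat\pi/\pi)$. Then $\hat\pi>0$ and $\gamma\hat\pi^\top P=\hat\pi^\top-\mathbf 1^\top$. Young's and Jensen's inequalities give
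\begin{equation}\label{emph}
f^\top HBf\ge\sum_\zeta\hat\pi(\zeta)\Big(f^2-\frac\gamma2f^2-\frac\gamma2P(f^2)\Big)(\zeta)\ge\frac12|f|^2 .
\end{equation}

Let $\mathcal L_k=\sum_\zeta H_{\zeta\zeta}\la\Psi(w_\zeta),\nu_k\ra$. Since $\la\varphi_\zeta,\nu_k\ra=f_k(\zeta)+V(\zeta)/\sqrt N$, averaging \eqref{Psi} over the neurons gives
\[
\mathcal L_k-\mathcal L_0=\eta\sum_{j<k}f_j^\top Hu_j+\frac{V^\top H}{\sqrt N}\sum_{j<k}\eta u_j+\vartheta .
\]
By \eqref{b}, $\sum_{j<k}\eta u_j=b_k-b_0-\sum_{j<k}\lambda_j+\vartheta$. By Lemma \ref{L:avg} this is bounded by $C_L$, so the term containing $V$ is $o(1)$. By the same lemma, the first term is $-\tr(HB\Theta_k)+o(1)$. With \eqref{emph}, we obtain
\begin{equation}\label{energy}
\mathcal L_k+\tfrac12\tr\Theta_k\le\mathcal L_0+\vartheta\le C .
\end{equation}
In particular $\ell_k\le C$.

\subsection{Compact Containment}

By \eqref{cons} and \eqref{energy}, $\la c^2,\nu_k\ra\le C$. Hence $|f_k|\le C$.

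By \eqref{cons}, at least $N/R$ neurons satisfy $c^2\ge\mathcal I\ge1/(2R)$. By \eqref{energy} and Markov's inequality, at least $N/(2R)$ of them also have $|w_\zeta|\le C$ for every $\zeta$. Therefore
\[
A_k\succeq A^w(\nu_k)=\diag\big(\la c^2\sigma'(w_\zeta)^2,\nu_k\ra\big)\succeq C^{-1}I .
\]
Thus $\|A_k^{-1}\|\le C$ and $|b_k|\le C$.

Finally, let $\bar c_k=\max_i|c^i_k|$. The $c$-component of \eqref{corr} is
\[
\Delta\tilde c=-\eta c\sum_\zeta\sigma'(w_\zeta)^2b(\zeta)u(\zeta)+\eta\sum_\zeta\sigma(w_\zeta)\big(A^{-1}\Xi'[u]\,b\big)(\zeta)+O(\eta^2|u|^2).
\]
We have $|\Xi(\nu_k)|\le C\la|c|+|c|^3,\nu_k\ra\le C(1+\bar c_k)$. So the coefficients of $\eta uf^\top$ in this formula are bounded by $C(1+\bar c_k)$. Since $|\tilde c-c|\le C$, Lemma \ref{L:avg} gives
\[
\bar c_k\le C+C\sum_{j<k}(1+\bar c_j)\Delta\ell_j .
\]
Gronwall's inequality yields $\bar c_k\le C$.

All four quantities are now bounded by $C$. With $L>C$, the time $k_L$ exceeds $S_0N/\eta^2$. Since $\tr\Theta_n=\frac\eta N\sum_{k<n}|e_k|^2$, the error bound is \eqref{energy}. Admissibility follows from \eqref{cons}, \eqref{energy} and the bound on $\bar c_k$. \qed

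\begin{proof}[Proof of Corollary \ref{C:soft}]
The tabular ODE satisfies Assumption \ref{A}(d), and the other parts are clear. Section \ref{SS:example} applies with the odd block deleted and $K'=K-1+\epsilon$, so there is a nondegenerate exit. Theorems \ref{T:limit} and \ref{T:collapse} give (i) and (ii).

Up to time $s^*$, the maps $\Phi_s$ are uniformly Lipschitz and move points by a bounded amount. They preserve the line $\{w=0\}$, on which $c$ decays at a constant rate. So $\mathcal I$ stays bounded below by a positive constant for neurons that start near $(\rho/2,0)$. By Theorem \ref{T:limit}, there is a single $R$ such that, at each fixed slow time $S<s^*$, the parameters are $R$-admissible with probability tending to one. Apply Theorem \ref{T:recover} from a time $S>s^*-S_0/2$. This gives (iii) with $S'=s^*+S_0/2$.
\end{proof}

\section{Proof that $\Gamma$ is bounded: Lemma \ref{L:gamma}}\label{S:gamma}

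For $A\succ0$, the function $e^\top A^{-1}e$ is a strict Lyapunov function for $\dot e=-ABe$. Hence $A\in\mathcal S$.

Let $Z(\omega)=(B+i\omega A^{-1})^{-1}$. The Hermitian part of $Z^{-1}$ is $(B+B^\top)/2$, so $\|Z\|\le C$ uniformly in $A$ and $\omega$. By Plancherel's theorem,
\[
Y(A)=\int_0^\infty e^{-tAB}A\Sigma Ae^{-tB^\top A}\,dt=\frac1{2\pi}\int_\R Z\Sigma Z^*\,d\omega .
\]
We have $i\omega A^{-1}Z=I-BZ$, and $A^{-1}Y$ is real. Taking imaginary parts entrywise,
\[
\|A^{-1}Y\|=\frac1{2\pi}\Big\|\int_\R\operatorname{Im}\big[(I-BZ)\Sigma Z^*\big]\frac{d\omega}\omega\Big\|\le C\int_\R\|\operatorname{Im}Z\|\frac{d\omega}{|\omega|}.
\]

Let $v_j$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_j$. The identities $i\omega ZA^{-1}=I-ZB$ and $i\omega A^{-1}Z=I-BZ$ show that $|Zv_j|$ and $|v_j^\top Z|$ are at most $C\min(1,\lambda_j/|\omega|)$. Since $\operatorname{Im}Z=-\omega ZA^{-1}\bar Z$, the last integral is at most
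\[
C\sum_j\int_\R\frac1{\lambda_j}\min\Big(1,\frac{\lambda_j^2}{\omega^2}\Big)d\omega=4C|\mathcal Z| .
\]
This bounds $\Gamma(A)^\top=A^{-1}YB^\top$ independently of $A$. \qed

\section{Conclusion}\label{S:concl}

A wide Q-network has a second limit, in which its parameter distribution moves. That limit can lead from the optimal control to instability, even when the kernel ODE converges for every discount factor. With one-hot inputs, the motion of the parameters also repairs instability, and off-policy evaluation converges in time average for every discount factor.

Two questions remain open. We locate the time at which Q-learning first loses the optimal control, but we do not describe its behavior afterwards. The recovery theorem uses orthonormal inputs and a target policy that is fixed within each phase, and we do not know whether it holds when the maximum is taken at every step.

\end{document}
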